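# Online Convex Optimization with Fading Memory and Limited Predictions: When Does the Regret Decay Exponentially?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study online convex optimization in which each cost depends on all past actions, the action at lag $j$ having weight $w_j$. Predictions are limited to the cost values along $p$ simulator rollouts of length $W$ per time step. For smooth and strongly convex costs with finite memory, the dynamic regret decays exponentially in $W$. We ask whether this remains true when the memory fades but never ends. We determine the exponent of the minimax regret, up to constant factors, for all $W$, all $p$ and all nonincreasing summable weights. For fixed $p$, the decay is exponential if and only if $\sum_j 1/\ln(e/w_j)<\infty$. Geometric memory just fails this test. Its regret per step is $\exp(-\Theta(W/\ln W))$, against $\exp(-\Theta(W))$ under full information, and $\Theta(\ln W)$ rollouts are necessary and sufficient to close the gap. The lower bound covers randomized algorithms with exact values. It also gives the query complexity of a zeroth-order problem with geometric spectrum, including the leading constant.

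## 1 Introduction

In many sequential decision problems an action keeps affecting the cost long after it is taken. Online Convex Optimization (OCO) with memory models this effect [1, 2], and predictions are the usual way to counter it. If the next $W$ cost functions are revealed, and the costs are smooth and strongly convex, then the dynamic regret decays exponentially in $W$. This is known for switching costs [3] and for linear dynamical systems [4, 5].

Wang et al. [6] proposed a weaker kind of prediction: the agent runs action sequences on a simulator and sees only the resulting cost values. They argue that, with finite memory, such predictions preserve the exponential decay, and they mention unbounded memory as an extension. The extension is a natural one, since the memory of a stable linear system typically fades geometrically without ending. It leads to the following question.

*How fast must the memory fade for a fixed number of rollouts to be as useful as full information?*

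Truncating the memory does not answer this. To reach regret $e^{-n}$ per step under geometric memory, a truncated method needs order $n$ lags and order $n$ gradient steps. It thus uses order $n^2$ values of each cost, which gives $n\asymp\sqrt W$. The true answer turns out to be neither $\sqrt W$ nor $W$. Our contributions are as follows.

- **Algorithm Design and Regret Analysis.** The derivative of a cost at lag $j$ varies at a rate proportional to $w_j$. One measurement of it therefore stays usable while the error shrinks by a power of $w_j$. Algorithm 1 measures it only about $n/\ln(e/w_j)$ times (Theorem 1).

- **Lower Bound for Zeroth-Order Methods.** A query may perturb all lags at once, so one might hope to share measurements among lags. We prove that their costs add (Theorem 2). For a single objective with geometric spectrum $e^{-\lambda i}$, error $\epsilon$ takes exactly $(1+o(1))\ln(1/\epsilon)\ln\ln(1/\epsilon)/(2\lambda)$ values (Corollary 1).

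- **Minimax Regret for Every Memory Profile.** The two bounds match (Theorem 4). This yields the series criterion (Corollary 2) and the exponent $W/\ln W$ (Corollary 3).

**More Related Work.** Kumar et al. [2] bound the policy regret under unbounded memory, with full information and no predictions. We use their weighted norms. The lower bounds of [3, 4] account for the finite window, but not for limited queries.

For exact function values, the closest result is that of Dorn et al. [7, Theorem 2.5]; see also [8]. For $L$-smooth, $\mu$-strongly convex functions on $\mathbb R^M$ with $L\le2\mu$, they show that relative error $e^{-n}$ takes $\Theta(M(1+n/\ln\frac{L+\mu}{L-\mu}))$ values, with constants $3/4000$ and $2$. They use nested smooth perturbations, as we do. Their bound treats all directions alike, so it prices one group of lags at a time and detects no loss under geometric memory. Our bound adds up all the groups, which to our knowledge is new.

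Such a sum is elementary when each measurement serves only one coordinate. It is then the density condition of pinwheel scheduling, used for Kalman filters in [9]. Our measurements are arbitrary.

The algorithm combines periodic finite differences [10], a telescoping sum over levels as in [11], and the pipelining of offline iterations from [3, 6]. We use the model of [6] but none of its bounds. The rate stated in its Theorem 2 is free of the action dimension, whereas some dependence on dimension is unavoidable by [7] or by our Theorem 3(b).

**Notation and terminology.** We write $[n]=\{1,\dots,n\}$. The symbol $\|\cdot\|$ denotes the Euclidean or operator norm, $\Pi$ the Euclidean projection, and $\preceq$ the semidefinite order. The standard basis of $\mathbb R^d$ is $\mathbf e_1,\dots,\mathbf e_d$.

## 2 Problem Formulation

At each time $t\in[T]$ an agent picks $x_t\in\mathcal X\subset\mathbb R^d$ and pays $f_t(\boldsymbol x)$. Here $\boldsymbol x=(x_1,\dots,x_T)$, and $f_t:\mathbb R^{dT}\to\mathbb R$ depends only on $x_1,\dots,x_t$. The costs are fixed in advance. Let $C_T=\sum_{t=1}^Tf_t$, and let $\boldsymbol x^\star$ minimize $C_T$ over $\mathcal X^T$. The dynamic regret of an algorithm $\mathcal A$ is
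$$R(\mathcal A)=C_T(\boldsymbol x^{\mathcal A})-C_T(\boldsymbol x^\star).$$

The agent has a simulator with stage costs $l_t$, which also depend only on $x_1,\dots,x_t$. As in [6], it does the following at each time $t=2-W,\dots,T$:

- Submit $p$ sequences $\boldsymbol y\in\mathcal X^T$, called rollouts, and receive $l_k(\boldsymbol y)$ for all $k\in[t,t+W-1]\cap[T]$. Each rollout carries its own simulated past.
- If $t\ge1$, choose $x_t$ and pay $f_t(\boldsymbol x)$.

The memory is described by a known *profile* $1=w_0\ge w_1\ge\dots\ge0$ with $w_1>0$ and $\omega=\sum_jw_j<\infty$. It defines the seminorms
$$\|\boldsymbol v\|_t^2=\sum_{j=0}^{t-1}w_j^2\|v_{t-j}\|^2 .$$
Memory of length $h$ corresponds to $w_j=\mathbf 1\{j<h\}$. Put $\ell_j=\ln(1/w_j)$ and, for $k,n\ge1$,
$$h(k)=\#\{j:\ell_j<k\},\qquad H(n)=\sup_{1\le k\le n}\frac{h(k)}k,\qquad S(n)=\sum_{j:\,\ell_j<n}\frac1{\max\{1,\ell_j\}}. \tag{1}$$
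We will see that regret $e^{-n}$ per step requires a window of order $nH(n)$ and order $nS(n)$ values of each cost. Grouping the lags by dyadic ranges of $\ell_j$ gives
$$1\le H(n)\le S(n)\le(1+2\lceil\log_2n\rceil)H(n). \tag{2}$$

## 3 Algorithm Design

Suppose that $\mathcal X$ contains the ball of radius $r$ about the origin, and fix $\delta\in(0,r]$. Given a period $h$, let $\boldsymbol u^{s,c}$ be the sequence equal to $\mathbf e_c$ at all times congruent to $s$ modulo $h$, and zero elsewhere. With $\bar{\boldsymbol x}=(1-\delta/r)\boldsymbol x$, define the gradient estimate
$$[\hat{\boldsymbol g}_h(\boldsymbol x)]_{s,c}=\sum_{t=s}^{\min\{s+h-1,T\}}\frac{l_t(\bar{\boldsymbol x}+\delta\boldsymbol u^{s,c})-l_t(\bar{\boldsymbol x})}{\delta},\qquad s\in[T],\ c\in[d]. \tag{3}$$
It uses $\bar{\boldsymbol x}$ and $dh$ perturbed trajectories, whatever the horizon.

> **Algorithm 1: Multilevel Zeroth-Order Method**
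>
> **Input:** $L>0$, integers $\kappa\ge1$ and $J\ge0$, and $\delta$.
>
> 1. Set $k_0=4\lceil\ln(64\kappa)\rceil$. For $0\le i\le J$, set $k_i=2^ik_0$ and $h_i=h(k_i)$.
> 2. For $i\in[J]$, set $q_i=\kappa k_i/8$ and $\sigma_i(m)=q_i\max\{\lfloor m/q_i\rfloor-1,0\}$.
> 3. Set $n=k_J$, $K=\kappa n$ and $\boldsymbol x^0=0$.
> 4. For $m=0,\dots,K-1$, compute
> $$\boldsymbol g^m=\hat{\boldsymbol g}_{h_0}(\boldsymbol x^m)+\sum_{i=1}^J(\hat{\boldsymbol g}_{h_i}-\hat{\boldsymbol g}_{h_{i-1}})(\boldsymbol x^{\sigma_i(m)}),\qquad \boldsymbol x^{m+1}=\Pi_{\mathcal X^T}(\boldsymbol x^m-\boldsymbol g^m/L).$$
>
> **Output:** play $x_t^K$ at time $t$.

**Feasibility of Queried Points.** Each entry of a queried trajectory is a convex combination of a point of $\mathcal X$ with $0$ or $r\mathbf e_c$. It therefore lies in $\mathcal X$.

**Number of Trajectories.** Level $i\ge1$ is evaluated at no more than $K/q_i=8n/k_i$ iterates, each time on at most $2dh_i$ new trajectories. Summing a geometric series for each lag gives $\sum_{i=1}^Jh_i/k_i\le2S(n)$. The total number of trajectories is thus at most
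$$N_0=dn\,(2\kappa h_0+32S(n)). \tag{4}$$

**Online Execution.** Line 4 is written for the whole horizon, but it can be pipelined. Level $i$ looks $h_i$ steps ahead, and apart from $\boldsymbol x^0$ it uses only iterates that are at least $q_i$ iterations old. The lookahead needed per iteration is therefore governed by the largest ratio $h_i/q_i$. Lemma 2 below gives the schedule, in which every rollout continues one of the same $N_0$ trajectories.

## 4 Regret Analysis

We use the assumptions of [6], with the weighted seminorm in place of the norm on a finite window.

**Assumption 1.** Each $f_t$ is differentiable, and for all $\boldsymbol x,\boldsymbol y,\boldsymbol v$:

(a) $\langle\nabla f_t(\boldsymbol x)-\nabla f_t(\boldsymbol y),\boldsymbol v\rangle\le\beta\|\boldsymbol x-\boldsymbol y\|_t\|\boldsymbol v\|_t$;

(b) $\langle\nabla f_t(\boldsymbol x)-\nabla f_t(\boldsymbol y),\boldsymbol x-\boldsymbol y\rangle\ge\mu\|\boldsymbol x-\boldsymbol y\|_t^2$, where $\mu>0$;

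(c) $\langle\nabla f_t(\boldsymbol x),\boldsymbol v\rangle\le G\|\boldsymbol v\|_t$ whenever $\boldsymbol x\in\mathcal X^T$.

**Assumption 2.** The set $\mathcal X$ is closed and convex, has diameter at most $D$, and contains the ball of radius $r>0$ about the origin.

**Assumption 3.** $|l_t-f_t|\le\varphi$ on $\mathcal X^T$ for all $t$.

**Remark 1.** The upper bound uses Assumption 1(b) only through the $\mu$-strong convexity of $C_T$. It therefore covers smooth convex costs of the state and input of a stable linear system, if they are strongly convex in the input and have uniformly bounded gradients. When the state matrix satisfies $\|A^j\|=O(\varrho^j)$, the Cauchy–Schwarz inequality gives (a) and (c) with $w_j=\varrho^{j/2}$.

Set $L=\beta\omega$, $\kappa=\lceil L/\mu\rceil$ and $\zeta=2LD\delta/r+2\varphi/\delta$. Define $\boldsymbol g_h(\boldsymbol x)$ by replacing each quotient in (3) with $\langle\nabla f_t(\boldsymbol x),\boldsymbol u^{s,c}\rangle$, and let $\boldsymbol b_h=\boldsymbol g_h-\nabla C_T$ be its bias. The next two lemmas are proved in Appendix A.

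**Lemma 1.** *Under Assumptions 1–3, let $h=h(k)$ and $\boldsymbol x,\boldsymbol y\in\mathcal X^T$. Then:*

*(a) $C_T$ is $L$-smooth and $\mu$-strongly convex;*

*(b) $\|\boldsymbol b_h(\boldsymbol x)\|\le2G\sqrt{\omega T}e^{-k/2}$ and $\|\boldsymbol b_h(\boldsymbol x)-\boldsymbol b_h(\boldsymbol y)\|\le2Le^{-k/2}\|\boldsymbol x-\boldsymbol y\|$;*

*(c) $\|\hat{\boldsymbol g}_h(\boldsymbol x)-\boldsymbol g_h(\boldsymbol x)\|\le h\sqrt{dT}\,\zeta$.*

**Lemma 2.** *Algorithm 1 can be executed in the protocol of Section 2 if*
$$\lfloor W/3\rfloor\ge n\max\Big\{\kappa h_0+9H(n),\ \ \kappa+\frac dp\big(2\kappa h_0+32S(n)\big)\Big\}. \tag{5}$$

**Regret of Algorithm 1.** The results below are proved in Appendix B, except for Theorem 2, which is proved in Appendix C.

**Theorem 1.** *Under Assumptions 1–3 and (5), Algorithm 1 satisfies*
$$R(\mathcal A)\le2LT\Big[\Big(D+\frac{8\kappa G\sqrt\omega}{L}\Big)e^{-n/2}+\frac{4\kappa\, n\,h(n)\sqrt d}{L}\,\zeta\Big]^2 .$$

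If $\varphi=0$, a small $\delta$ gives $R(\mathcal A)=O(Te^{-n})$. For small $\varphi>0$, taking $\delta=\sqrt{\varphi r/(LD)}$ adds $O(dn^2h(n)^2\varphi T)$.

**Lower Bound for Zeroth-Order Methods.** We next consider a single objective
$$F(z)=\frac12\sum_{i=1}^M\frac{z_i^2}{\theta_i}+\phi(z),\qquad z\in\mathbb R^M, \tag{6}$$
with known $\theta_i\in(0,1]$. The unknown $\phi$ belongs to the class $\mathcal F_M$ of $C^2$ functions with $\|\nabla\phi\|\le\frac12$ and $\|\nabla^2\phi\|\le\frac12$ everywhere. An algorithm may be randomized and adaptive. It queries exact values of $\phi$ at arbitrary points and outputs a point $\hat z$.

**Theorem 2.** *For each $\epsilon\in(0,\frac1{10}]$ there is $\Delta_0\ge1$ with the following property. Let $\Delta\ge\Delta_0$, let $n$ be a positive integer multiple of $2\Delta$, and put*
$$a_i=2\ln(1/\theta_i)+8\ln i+7\Delta,\qquad\mathcal S=\sum_{i=1}^M\frac1{a_i}.$$
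*Suppose that*
$$\mathcal S\le e^{\epsilon\Delta/2}\qquad\text{and}\qquad N+M\le(1-5\epsilon)\,n\,\mathcal S. \tag{7}$$
*Then there is a distribution on $\mathcal F_M$ under which every algorithm with $N$ queries has $\mathbb E[F(\hat z)-\min F]\ge e^{-n}/8$.*

Thus coordinate $i$ costs about $n/(2\ln(1/\theta_i))$ queries, and these costs add. The leading constant cannot be improved.

**Corollary 1.** *Fix $\lambda>0$ and let $\theta_i=e^{-\lambda i}$. Let $N(n)$ be the least number of queries that guarantees expected error at most $e^{-n}$ in (6) in every dimension $M$. Then*
$$N(n)=(1+o(1))\frac{n\ln n}{2\lambda}\qquad(n\to\infty).$$

The upper bound in Corollary 1 uses deterministic coordinate differences. Hence no smoothing distribution, Gaussian or truncated, does better on this class, even in the leading constant.

**Lower Bounds on the Regret.** From now on let $\varphi=0$, and define the minimax exponent by
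$$e^{-E(W,p)}=\sup_T\ \inf_{\mathcal A}\ \sup_{f_1,\dots,f_T}\frac{\mathbb E[R(\mathcal A)]}T .$$
The infimum is over randomized algorithms, and the inner supremum is over costs satisfying Assumption 1. We write $p=\infty$ for full information, where $f_t,\dots,f_{t+W-1}$ are revealed at time $t$. Clearly $E(W,p)\le E(W,\infty)$.

To exclude degenerate classes, assume $\beta>\mu$ and $G\ge\beta\sqrt\omega D$. Put $\gamma=\min\{1,2(\beta-\mu)/(\beta+\mu)\}$. Below, $c$ and $C$ denote positive constants depending only on $d,\mu,\beta,G,D,r,\omega$ and $w_1$.

**Theorem 3.** *(a) For every $j\ge1$,*
$$E(W,\infty)\le2\lceil W/j\rceil\big(\ell_j+\ln(4\omega/\gamma)\big)+C.$$
*(b) Let $w_{m-1}>0$, $M=dm$ and $\theta_i=\gamma w_{\lceil i/d\rceil-1}^2/\omega$. If the hypotheses of Theorem 2 hold with $N=pW$, then*
$$E(W,p)\le n+\ln m+C.$$

The hard instances exist for every sufficiently long horizon. Part (b) holds even if the rollouts within a time step are chosen adaptively.

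**Overall Bound on the Minimax Regret.** Define
$$n^\star(W,p)=\sup\{n\ge1:\ nH(n)\le W\ \text{ and }\ nS(n)\le pW\},$$
with $n^\star=1$ if the set is empty.

**Theorem 4.** *For every profile, every $W\ge1$ and every $p\in\{1,2,\dots,\infty\}$,*
$$c\,n^\star(W,p)-C\le E(W,p)\le C\,n^\star(W,p).$$

**Corollary 2.** *Fix a finite $p$ and let $W\to\infty$. If $\sum_j1/\ln(e/w_j)<\infty$, then $E(W,p)=\Theta(W)$. Otherwise $E(W,p)=o(W)$.*

**Corollary 3.** *Let $w_j=e^{-\lambda j}$. As $W\to\infty$, uniformly in $p$,*
$$E(W,p)=\Theta\big(W\min\{1,\,p/\ln W\}\big).$$
*For fixed finite $p$,*
$$\Big(\frac1{192}-o(1)\Big)\frac{\lambda pW}{d\ln W}\le E(W,p)\le(4+o(1))\frac{\lambda pW}{d\ln W}.$$

The leading constants in the last display do not involve the condition number. For long windows, almost all of the queries go to measuring long lags again.

## 5 Examples

The table evaluates Theorem 4 on several profiles. Entries are orders of growth, with $\lambda$ and $\alpha$ fixed.

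| Profile $w_j$ | $H(n)$ | $S(n)$ | $E(W,\infty)$ | $E(W,p)$, $p$ fixed |
|---|---|---|---|---|
| $\mathbf 1\{j<h\}$, $h\ge2$ | $1$ | $1$ | $W$ | $W$ |
| $e^{-\lambda j^\alpha}$, $\alpha>1$ | $1$ | $1$ | $W$ | $W$ |
| $1/j!$ | $1$ | $\ln\ln n$ | $W$ | $W/\ln\ln W$ |
| $e^{-\lambda j}$ | $1$ | $\ln n$ | $W$ | $W/\ln W$ |
| $e^{-\lambda j^\alpha}$, $0<\alpha<1$ | $n^{1/\alpha-1}$ | $n^{1/\alpha-1}$ | $W^\alpha$ | $W^\alpha$ |

The loss relative to full information is not monotone in the memory. Within the family $e^{-\lambda j^\alpha}$, one rollout attains the order of the full-information exponent for every $\alpha$ except $\alpha=1$. For faster fading the long lags are cheap to track, and for slower fading the window is already the bottleneck. By (2), the loss is never more than a factor of order $\ln W$, so geometric memory is a worst case.

## 6 Conclusion

We determined, up to constant factors in the exponent, how the minimax regret depends on the window, the number of rollouts and the memory profile. With geometric memory, a bounded number of rollouts cannot give exponential decay. Three questions remain open. The constants in Corollary 3 do not match. Our bounds are worst-case over the path length of $\boldsymbol x^\star$. Finally, the hard instances correspond to linear systems whose state dimension grows with $W$, so they do not settle the case of a fixed state dimension.

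## Appendix A: Proofs of Preliminary Results

### A.1 Proof of Lemma 1

(a) Sum Assumption 1(a) and (b) over $t$, and use $\|\boldsymbol v\|^2\le\sum_t\|\boldsymbol v\|_t^2\le\omega\|\boldsymbol v\|^2$.

(b) Exchanging the sums over $s$ and $t$ gives $\langle\boldsymbol g_h(\boldsymbol x),\boldsymbol v\rangle=\sum_t\langle\nabla f_t(\boldsymbol x),\boldsymbol v^t\rangle$, where $v^t_{t-j}=v_{t-(j\bmod h)}$ for $0\le j<t$. Hence
$$\langle\boldsymbol b_h(\boldsymbol x),\boldsymbol v\rangle=\sum_t\langle\nabla f_t(\boldsymbol x),\boldsymbol v^t-\boldsymbol v\rangle .$$
The sequences $\boldsymbol v^t$ and $\boldsymbol v$ agree at lags $j<h$, and $w_j\le e^{-k}$ for $j\ge h$. Therefore
$$\sum_t\|\boldsymbol v^t-\boldsymbol v\|_t^2=\sum_{j\ge h}w_j^2\sum_{t>j}\|v_{t-(j\bmod h)}-v_{t-j}\|^2\le4\omega e^{-k}\|\boldsymbol v\|^2 .$$
The two claims now follow from Assumption 1(c) and 1(a), respectively, and the Cauchy–Schwarz inequality.

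(c) By the mean value theorem, each quotient in (3) is within $2\varphi/\delta$ of $\langle\nabla f_t(\boldsymbol y),\boldsymbol u^{s,c}\rangle$ for some $\boldsymbol y$ with $\|\boldsymbol y-\boldsymbol x\|_t\le2\sqrt\omega D\delta/r$. Since $\|\boldsymbol u^{s,c}\|_t\le\sqrt\omega$, the quotient is within $\zeta$ of $\langle\nabla f_t(\boldsymbol x),\boldsymbol u^{s,c}\rangle$. Each of the $dT$ entries contains at most $h$ quotients. ∎

### A.2 Proof of Lemma 2

Let $B=\lfloor W/3\rfloor$ and $v=h_0+\lfloor8H(n)/\kappa\rfloor$. Then $h_0\le v$, and $h_i\le q_iv$ for $i\ge1$. Define the leads
$$\Lambda_0=Kv+h(n),\qquad\Lambda_m=(K-m)v\quad(1\le m\le K).$$
By (5), all leads are at most $B$.

For $b=-1,0,1,\dots$, batch $b$ consists of the times in $((b-1)B,bB]$. Put $t_b=(b+1)B$. We maintain the following invariant: after batch $b$, the iterate $\boldsymbol x^m$ and the costs along all trajectories built from it are known up to time $t_b+\Lambda_m$. Before batch $-1$ this is vacuous.

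During batch $b$, treat $m=0,\dots,K-1$ in order. Suppose $\boldsymbol x^m$ is known up to time $t_b+\Lambda_m$, which is true for $m=0$. The missing costs have indices in $(bB,(b+2)B]$, and this interval lies in the prediction window at every time of the batch. One rollout per trajectory supplies them. Entries after time $t_b+\Lambda_m$ do not affect these costs and can be filled with zeros.

We can then compute $x_s^{m+1}$ for $s\le t_b+\Lambda_{m+1}$. Indeed, the projection acts separately on each time step, and level $i$ needs costs only up to time $s+h_i-1$. These costs are available:

- for level $0$, because $\Lambda_{m+1}+h_0\le\Lambda_m$;
- if $\sigma_i(m)=0$, because $\Lambda_{m+1}+h_i\le\Lambda_0$;
- if $\sigma_i(m)>0$, because then $\sigma_i(m)\le m-q_i$, so that $\Lambda_{m+1}+h_i\le\Lambda_{\sigma_i(m)}$.

The trajectories for a given $m$ can be run in parallel, $p$ at a time. The batch thus needs at most $K+N_0/p\le B$ time steps, by (4) and (5). At its end, the actions $x_s^K$ for the next batch are known. ∎

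## Appendix B: Proofs of Main Results

### B.1 Proof of Theorem 1

Put
$$A=\sqrt T\Big[D+\frac{4\kappa}L\big(2G\sqrt\omega+e^{n/2}n\,h(n)\sqrt d\,\zeta\big)\Big],\qquad A_m=Ae^{-m/(2\kappa)},$$
and let $\boldsymbol\varepsilon^m=\boldsymbol g^m-\nabla C_T(\boldsymbol x^m)$. We show by induction that $\|\boldsymbol x^m-\boldsymbol x^\star\|\le A_m$ for $m\le K$. This holds for $m=0$. Suppose it holds up to some $m<K$.

With $\boldsymbol d_i=\boldsymbol b_{h_i}-\boldsymbol b_{h_{i-1}}$, telescoping gives
$$\boldsymbol\varepsilon^m=\boldsymbol b_{h_J}(\boldsymbol x^m)+\boldsymbol\varepsilon_{\rm fd}+\sum_{i=1}^J\big(\boldsymbol d_i(\boldsymbol x^{\sigma_i(m)})-\boldsymbol d_i(\boldsymbol x^m)\big).$$
Here $\boldsymbol\varepsilon_{\rm fd}$ is a sum of $2J+1\le n$ errors of the kind bounded in Lemma 1(c). By Lemma 1, the first two terms have total norm at most $LAe^{-n/2}/(4\kappa)\le LA_m/(4\kappa)$.

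The map $\boldsymbol d_i$ is $4Le^{-k_i/4}$-Lipschitz. Since $m-2q_i\le\sigma_i(m)\le m$, the induction hypothesis gives $\|\boldsymbol x^{\sigma_i(m)}-\boldsymbol x^m\|\le2A_me^{k_i/8}$. The last sum therefore has norm at most
$$8LA_m\sum_{i\ge1}e^{-k_i/8}\le16LA_me^{-k_0/4}\le\frac{LA_m}{4\kappa}.$$
Thus $\|\boldsymbol\varepsilon^m\|\le LA_m/(2\kappa)$. By Lemma 1(a), the exact projected gradient step fixes $\boldsymbol x^\star$ and is a $(1-1/\kappa)$-contraction. Hence
$$\|\boldsymbol x^{m+1}-\boldsymbol x^\star\|\le\Big(1-\frac1{2\kappa}\Big)A_m\le A_{m+1},$$
which completes the induction.

Now let $m=K-1$. Smoothness and convexity, followed by the optimality condition for the projection, give
$$
\begin{aligned}
R(\mathcal A)&\le\langle\nabla C_T(\boldsymbol x^m),\boldsymbol x^K-\boldsymbol x^\star\rangle+\tfrac L2\|\boldsymbol x^K-\boldsymbol x^m\|^2\\
&\le\tfrac L2\|\boldsymbol x^m-\boldsymbol x^\star\|^2-\tfrac L2\|\boldsymbol x^K-\boldsymbol x^\star\|^2+\|\boldsymbol\varepsilon^m\|\,\|\boldsymbol x^K-\boldsymbol x^\star\|\\
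&\le\tfrac L2A_m^2+\tfrac1{2L}\|\boldsymbol\varepsilon^m\|^2\le\tfrac58LA_m^2\le2LA^2e^{-n}.\qquad∎
\end{aligned}
$$

### B.2 Proof of Corollary 1

*Lower bound.* Fix $\epsilon$, and take $\Delta=\ln n$ and $M=\lfloor n\rfloor$. Then $a_i=2\lambda i+O(\ln n)$, so $\mathcal S=(1+o(1))\ln n/(2\lambda)$. Apply Theorem 2 with $n$ replaced by the largest multiple of $2\Delta$ below $n-3$. It gives $N(n)\ge(1-5\epsilon-o(1))\,n\ln n/(2\lambda)$, and $\epsilon$ is arbitrary.

*Upper bound.* The minimizer satisfies $z_i^\star=-\theta_i\partial_i\phi(z^\star)$. Let $\hat\partial_i$ denote a forward difference, whose error can be made arbitrarily small uniformly over $\mathcal F_M$. Set $\alpha=3/4$ and
$$K=\Big\lceil\frac n{2\ln(4/3)}\Big\rceil,\quad m=\min\Big\{M,\Big\lceil\frac{n+10}\lambda\Big\rceil\Big\},\quad q_i=\max\Big\{1,\Big\lfloor\log_{4/3}\frac1{8i^2\theta_i}\Big\rfloor\Big\}.$$
Start at $z^0=0$. At step $k<K$, set $z_i^{k+1}=-\theta_i\hat\partial_i\phi(z^k)$ for those $i\le m$ with $q_i\mid k$, and keep the other coordinates.

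We claim that $\|z^k-z^\star\|\le\alpha^k$. This holds for $k=0$. If it holds up to $k$, the contributions to $\|z^{k+1}-z^\star\|$ are at most:

- $\alpha^k/2$ from the coordinates $i\le m$ with $q_i=1$;
- $\frac12\theta_i\alpha^{k-q_i}\le\alpha^k/(16i^2)$ from each other $i\le m$, hence $\alpha^k/8$ in total;
- $\alpha^k/8$ from the coordinates $i>m$ together with the differencing errors.

These sum to $\alpha^{k+1}$, which proves the claim.

Output $\hat z_i=-\theta_i\hat\partial_i\phi(z^K)$ for $i\le m$, and $\hat z_i=0$ otherwise. Since $\alpha^{2K}\le e^{-n}$, and $\theta_i\le e^{-n}$ for $i>m$,
$$F(\hat z)-F(z^\star)\le\tfrac34\sum_i(\hat z_i-z_i^\star)^2/\theta_i\le e^{-n}.$$
The number of queries is $O(n)+K\sum_{i\le m}1/q_i$. As $q_i\sim\lambda i/\ln(4/3)$, this is at most $(1+o(1))\,n\ln n/(2\lambda)$. ∎

### B.3 Proof of Theorem 3

Rescaling actions and costs changes $E$ by an additive constant. We may therefore assume $r=1$ and $\beta+\mu=2$, so that $\mu\le1-\gamma/2$ and $\beta\ge1+\gamma/2$. We use costs of the form
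$$f_t(\boldsymbol x)=\tfrac12\|\boldsymbol x\|_t^2+\gamma\pi_t(\boldsymbol x).$$
They satisfy Assumption 1 provided that, with respect to $\|\cdot\|_t$, the Hessian of $\pi_t$ is bounded by $\frac12$ and its gradient on $\mathcal X^T$ is bounded by $\frac12\sqrt\omega D$. Both choices of $\pi_t$ below have these properties. Note that
$$\sum_t\|\boldsymbol x\|_t^2=\sum_s\omega_s\|x_s\|^2,\qquad\omega_s=\sum_{j\le T-s}w_j^2\in[1,\omega].$$

**Part (a).** This is a variant of the quadratic construction in [3]. Assume $w_j>0$, put $q=\lceil W/j\rceil$, and let $T\ge2qj$. With independent uniform signs $\varsigma_t$, and with $x_s=0$ for $s\le0$, take
$$\pi_t(\boldsymbol x)=-\tfrac14\big(w_j\langle x_t,x_{t-j}\rangle+\varsigma_t\langle\mathbf e_1,x_t\rangle\big).$$
The unconstrained minimizer of $C_T$ is $x_s^\star=\frac\gamma4(P^{-1}\varsigma)_s\mathbf e_1$. Here $P$ has diagonal $(\omega_s)$ and entries $-\gamma w_j/4$ at distance $j$ from the diagonal.

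The Neumann series of $P^{-1}$ about the diagonal has nonnegative terms. It shows that the row sums of $P^{-1}$ are at most $2$, so $\boldsymbol x^\star$ is feasible. It also gives $(P^{-1})_{s,s+qj}\ge\omega^{-1}(\gamma w_j/(4\omega))^q$.

Since $qj\ge W$, the sign $\varsigma_{s+qj}$ is independent of $x_s$ and the other signs taken together. For $s\le T-qj$ we obtain
$$\mathbb E\|x_s-x_s^\star\|^2\ge\Big(\frac\gamma{4\omega}\Big)^2\Big(\frac{\gamma w_j}{4\omega}\Big)^{2q}.$$
As $C_T$ is $\frac12$-strongly convex, summing over $s$ proves (a).

**Part (b).** Let $T\ge m$, and cut $[T]$ into $\lfloor T/m\rfloor$ blocks of length $m$ and a remainder. For the block ending at time $t$, define
$$z=\big(w_j\sqrt{\omega_{t-j}/\omega}\ x_{t-j}\big)_{j=0}^{m-1}\in\mathbb R^M,$$
so that $\|z\|\le\|\boldsymbol x\|_t$. Let $\pi_t(\boldsymbol x)=\phi(z)$, where $\phi$ is drawn from the distribution of Theorem 2, independently for each block. All other $\pi_t$ are zero.

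Then $C_T$ separates over the blocks, and each block contributes $\gamma F(z)$ with $F$ as in (6). The relation $z_i^\star=-\theta_i\partial_i\phi(z^\star)$ shows that the unconstrained optimal actions have norm at most $\frac12$, so they are feasible.

The cost $f_t$ lies in the window at $W$ time steps. Given the functions of the other blocks, the actions of a block are therefore the output of an algorithm with at most $pW$ queries to $\phi$. Theorem 2 gives $\mathbb E[R(\mathcal A)]\ge\lfloor T/m\rfloor\gamma e^{-n}/8$. ∎

### B.4 Proof of Theorem 4

**Part 1: The lower bound on $E$.** Let $C_1$ be a large constant. If $n^\star\le C_1k_0$, the trivial bound $R(\mathcal A)\le GD\sqrt\omega\,T$ suffices. Otherwise choose $n=2^Jk_0$ in $[n^\star/(2C_1),n^\star/C_1)$. Since $H$ and $S$ are nondecreasing,
$$n\le nH(n)\le W/C_1,\qquad nS(n)\le pW/C_1 .$$
Also $h_0\le\omega e^{k_0}$. So (5) holds if $C_1$ is large enough, and Theorem 1 gives $E\ge n-C$. For $p=\infty$, use a sufficiently large finite number of rollouts.

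**Part 2: The upper bound on $E$.** The number $n_1=2n^\star$ violates one of the two constraints defining $n^\star$.

*Case 1: $n_1H(n_1)>W$.* Some $k\in[1,n_1]$ has $h(k)>kW/n_1$. Take $j=\max\{1,h(k)-1\}\ge h(k)/2$. Then $\ell_j\le k+\ell_1$ and $\lceil W/j\rceil\le3n_1/k$. Theorem 3(a) gives $E\le Cn_1$.

*Case 2: $n_1S>pW$, where $S=S(n_1)$.* We apply Theorem 3(b) with
$$m=h(n_1),\qquad\epsilon=\tfrac1{10},\qquad\Delta=\max\{\Delta_0,20\ln(dS)\}.$$
We have $S\le m\le\min\{n_1S,\omega e^{n_1}\}$, so $\Delta+\ln m\le Cn_1$. A coordinate $i$ belonging to lag $j$ has $a_i\ge\max\{1,\ell_j\}$. Hence $\mathcal S\le dS\le e^{\epsilon\Delta/2}$.

At most $S/2$ lags have $w_j>2\omega/S$, so the other lags contribute at least $S/2$ to $S$. For these other lags, $\ln S\le\ell_j+\ln(2\omega)$. Moreover $i\le d(j+1)\le d\omega e^{\ell_j}$. Their coordinates thus satisfy $a_i\le C_2\max\{1,\ell_j\}$ for a constant $C_2$, and so $\mathcal S\ge S/(2C_2)$.

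Since $pW+M\le(1+d)n_1S$, condition (7) holds when $n$ is the least multiple of $2\Delta$ above $4C_2(1+d)n_1$. Therefore $E\le Cn_1$. ∎

### B.5 Proofs of Corollaries 2 and 3

The series in Corollary 2 converges exactly when $S$ is bounded. In that case $n^\star=\Theta(W)$ by (2). If $S(n)\to\infty$, the constraint $nS(n)\le pW$ forces $n^\star=o(W)$. Corollary 2 now follows from Theorem 4.

For $w_j=e^{-\lambda j}$ we have $H(n)=\Theta(1)$ and $S(n)=\lambda^{-1}\ln n+O(1)$, which gives the first claim of Corollary 3. For the second, fix $p$ and $\epsilon$, and write $Y=\lambda pW/(d\ln W)$.

For large $W$, the largest $n=2^Jk_0$ below $(1-\epsilon)Y/96$ satisfies (5). Theorem 1 gives $E\ge(1-\epsilon)Y/192-C$.

Conversely, take $\Delta=\ln W$, let $n$ be the least multiple of $2\Delta$ above $4Y/(1-6\epsilon)$, and let $m=\lceil n\rceil$. The coordinates of lag $j$ have $a_i=4\lambda j+O(\ln W)$. Hence $\mathcal S=(1+o(1))\,d\ln W/(4\lambda)$, while $M=o(W)$. So (7) holds for large $W$, and Theorem 3(b) gives $E\le(1+o(1))n$. Let $\epsilon\to0$ in both bounds. ∎

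## Appendix C: Proof of Theorem 2

Auxiliary notation is local to this appendix. Throughout, $\Delta$ is sufficiently large in terms of $\epsilon$ alone. It suffices to treat deterministic algorithms, since we may condition on the random seed.

*Step 1: Construct the instance.* Let $K=n/(2\Delta)$ and $\rho_k=e^{-k\Delta}$. Set $q_1=1$ and $q_i=\lceil\epsilon a_i/(4\Delta)\rceil$ for $i\ge2$. The coordinates *active* at stage $k$ are
$$A_k=\{i:q_i\mid k\}\quad(0\le k<K),\qquad A_K=[M].$$
Write $k(i)$ for the last stage up to $k$ at which $i$ is active. Put $U=\Delta^2e^{\epsilon\Delta/2}$. By (7),
$$\sum_{k=0}^K|A_k|\le2M+K(1+4\Delta\mathcal S/\epsilon)\le KU,\qquad N+K\le KU. \tag{C.1}$$

For $0\le k\le K$ and $i\in A_k$, let $\xi_{k,i}$ and $\xi'_{k,i}$ be independent standard Gaussians. Let $\mathcal V$ be the event that all of them lie in $[-\Delta,\Delta]$. Then
$$\mathbb P(\mathcal V)\ge(1-2e^{-\Delta^2/2})^{2KU}\ge e^{-K}. \tag{C.2}$$
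Let $C_0\ge1$ be the absolute constant found in Step 2. Put $\eta=1/(4C_0\Delta)$ and $\vartheta_i=\eta\theta_i/i^2$, and define
$$g_i=\frac1{i^2}\sum_{k:\,i\in A_k}\rho_k\xi_{k,i},\qquad u_i^\star=-\vartheta_ig_i,\qquad c_{k,i}=u_i^\star+\frac{\rho_k}{4\Delta}\xi'_{k,i}\quad(i\in A_k).$$
Thus $c_k=(c_{k,i})_{i\in A_k}$ is a noisy linear observation of $g$.

Fix a smooth $\chi:\mathbb R\to[0,1]$ that equals $1$ on $[-\frac12,\frac12]$ and vanishes outside $[-1,1]$. Set
$$\chi_k(u)=\prod_{i=1}^M\chi\Big(\frac{u_i-c_{k(i),i}}{\rho_{k(i)}}\Big),\qquad\psi_k(u)=\chi_k(u)\cdot\rho_k\sum_{i\in A_k}\frac{\xi_{k,i}}{i^2}(u_i-c_{k,i}).$$
The function $\psi_k$ vanishes outside the box
$$\mathcal B_k=\{u:\ |u_i-c_{k(i),i}|\le\rho_{k(i)}\text{ for all }i\}.$$
Finally, let $\psi=\sum_{k=0}^K\psi_k$ and $\phi(z)=\eta\psi(u)$, where $u_i=z_i/i$. The hard distribution is the law of $\phi$ conditioned on $\mathcal V$.

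*Step 2: Verify the instance.* Assume $\mathcal V$. Then $|c_{k,i}-u_i^\star|\le\rho_k/4$. It follows that $\mathcal B_0\supseteq\dots\supseteq\mathcal B_K$, and that every $\chi_k$ equals $1$ near $u^\star$.

Define $\nu_{k,i}(u)=\rho_k/\rho_{k(i)}$ if $\rho_{k(i)}/2\le|u_i-c_{k(i),i}|\le\rho_{k(i)}$, and $\nu_{k,i}(u)=0$ otherwise. With absolute implied constants,
$$|\partial_i\chi_k|=O(\nu_{k,i}/\rho_k),\qquad|\partial_i\partial_j\chi_k|=O(\nu_{k,i}/\rho_k^2).$$
On $\mathcal B_k$, the affine factor of $\psi_k$ is at most $2\Delta\rho_k^2$ in absolute value, and its partial derivatives are at most $\Delta\rho_k$. Hence
$$|\partial_i\psi_k|=O(\Delta\rho_k),\qquad|\partial_i\partial_j\psi_k|=O\big(\Delta(\nu_{k,i}+\nu_{k,j})\big).$$
If $\nu_{k,i}(u)\ne0$, then $\rho_{k(i)}/4\le|u_i-u_i^\star|\le5\rho_{k(i)}/4$. Since $e^\Delta>5$, this determines $k(i)$. Therefore $\sum_k\nu_{k,i}(u)\le2$.

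All first and second partial derivatives of $\psi$ are thus bounded by $C_0\Delta$, where $C_0$ depends only on $\chi$. As $\sum_ii^{-2}<2$, we get $\phi\in\mathcal F_M$.

Moreover $\nabla\psi(u^\star)=g$, so $\nabla F$ vanishes at the point $z_i^\star=iu_i^\star$. If $u\notin\mathcal B_{K-1}$, then $\|z-z^\star\|\ge\frac34\rho_{K-1}\ge\rho_K$. Since $F$ is $\frac12$-strongly convex,
$$u\notin\mathcal B_{K-1}\quad\Longrightarrow\quad F(z)-\min F\ge e^{-n}/4. \tag{C.3}$$

*Step 3: Reduce to Gaussian experiments.* In the $u$-coordinates, let $u^1,\dots,u^N$ be the queries and $u^{N+1}$ the output. Call the run *successful* if $\mathcal V$ holds and $u^{N+1}\in\mathcal B_{K-1}$. In a successful run, let $\tau_k$ be the first $t$ with $u^t\in\mathcal B_k$. Then $1\le\tau_0\le\dots\le\tau_{K-1}\le N+1$. By (C.1), the number of such patterns is
$$\binom{N+K}K\le(eU)^K. \tag{C.4}$$

Fix a pattern $\tau$. Consider the following experiment on the same Gaussian variables, without conditioning on $\mathcal V$. At step $t$:

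1. The algorithm chooses $u^t$.
2. The vectors $c_k$ with $\tau_k=t$ are disclosed to an observer, in increasing order of $k$. The experiment ends once $c_{K-1}$ is disclosed.
3. The algorithm and the observer receive $\sum_{k<K:\,\tau_k\le t}\psi_k(u^t)$ in place of $\psi(u^t)$.

Let $\mathcal E_k$ be the event that, in this experiment, $|u_i^{\tau_k}-c_{k,i}|\le\rho_k$ for all $i\in A_k$. If the real run is successful with pattern $\tau$, then every omitted term $\psi_k(u^t)$ is zero. The two runs then coincide, and all the events $\mathcal E_k$ hold. It thus suffices to bound $\mathbb P(\bigcap_{k<K}\mathcal E_k)$.

Each observation in the experiment is a linear function of $(\xi,\xi')$ whose coefficients are determined by earlier observations. By induction, the observer's posterior is Gaussian, with the covariance it would have if the realized linear functions had been fixed in advance.

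Let $\Sigma_k^-$ and $\Sigma_k$ be the posterior covariances of $g$ just before and just after $c_k$ is disclosed. Each answer is one scalar observation, so
$$\Sigma_k-\Sigma_{k+1}^-\succeq0\quad\text{has rank at most }\tau_{k+1}-\tau_k. \tag{C.5}$$
The noise $\xi'_k$ is independent of $g$ and of the earlier observations. Hence $\Sigma_k^{-1}=(\Sigma_k^-)^{-1}+D_k$, where $D_k$ is diagonal with entries $(4\Delta\vartheta_i/\rho_k)^2\mathbf 1\{i\in A_k\}$. These covariances are invertible by (C.7) below. Define $\delta_k\ge0$ by $e^{\delta_k}=1+\|D_k^{1/2}\Sigma_k^-D_k^{1/2}\|$. Then
$$\Sigma_k\succeq e^{-\delta_k}\Sigma_k^-. \tag{C.6}$$
So $\delta_k$ measures how much the disclosure of $c_k$ tells the observer. We show that the $\delta_k$ must have a large sum, and then that this makes the events $\mathcal E_k$ unlikely.

*Step 4: Bound the posterior covariance.* Fix $k<K$. All observations up to the disclosure of $c_k$ are functions of $\xi_0,\dots,\xi_k$ and $c_0,\dots,c_k$. Conditioning on all these variables can only decrease the covariance, and it leaves the coordinates of $g$ independent.

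Coordinate $i$ is active at some stage in $(k,k+q_i]$. So, given $\xi_0,\dots,\xi_k$, the variable $g_i$ has variance at least $i^{-4}\rho_k^2e^{-2q_i\Delta}$. Since $4\Delta\vartheta_i=\theta_i/(C_0i^2)\le1$, the disclosed centers add at most $2\rho_k^{-2}$ to its inverse variance. Therefore
$$\Sigma_k\succeq\rho_k^2Z,\qquad Z=\operatorname{diag}\Big(\frac{e^{-2q_i\Delta}}{3i^4}\Big). \tag{C.7}$$
On the other hand, the single observation $c_{k(i),i}$ gives
$$(\Sigma_k)_{ii}\le\Big(\frac{\rho_{k(i)}}{4\Delta\vartheta_i}\Big)^2\le\rho_k^2\,e^{2q_i\Delta}\,\frac{C_0^2i^4}{\theta_i^2}.$$
Put $\tilde\Sigma_k=\epsilon^{-1}Z^{-1/2}\Sigma_kZ^{-1/2}$ and $b_i=(1+\epsilon)a_i$. We have $4q_i\Delta\le\epsilon a_i+4\Delta$ and $3C_0^2/\epsilon^2\le e^\Delta$. Hence, for all $y\in[2k\Delta,2(k+1)\Delta]$,
$$e^y\tilde\Sigma_k\succeq\epsilon^{-1}I,\qquad(e^y\tilde\Sigma_k)_{ii}\le\frac{3C_0^2i^8}{\epsilon\theta_i^2}e^{2\Delta+4q_i\Delta}\le\epsilon e^{b_i}. \tag{C.8}$$

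*Step 5: Apply the potential.* Let $\Phi$ be the function of Lemma D.1 for these $b_i$. Define
$$y_0=0,\qquad y_k'=\max\{y_k,2(k+1)\Delta\},\qquad y_{k+1}=y_k'+\delta_{k+1}.$$
If $y_k'>y_k$, then $[y_k,y_k']\subseteq[2k\Delta,2(k+1)\Delta]$. By (C.8), Lemma D.1(b) and the inequality $\frac{1-2\epsilon}{1+\epsilon}\ge1-3\epsilon$,
$$\Phi(e^{y_k'}\tilde\Sigma_k)-\Phi(e^{y_k}\tilde\Sigma_k)\ge(1-3\epsilon)\,\mathcal S\,(y_k'-y_k).$$
By (C.5), (C.6) and Lemma D.1(a), for $k<K-1$,
$$\Phi(e^{y_{k+1}}\tilde\Sigma_{k+1})-\Phi(e^{y_k'}\tilde\Sigma_k)\ge-(\tau_{k+1}-\tau_k).$$
Add these inequalities. Since $0\le\Phi\le M$ and $y'_{K-1}\ge n$,
$$M+N\ge(1-3\epsilon)\,\mathcal S\,\Big(n-\sum_{k<K}\delta_k\Big).$$
Together with (7), this shows that in every run of the experiment
$$\sum_{k<K}\delta_k\ge\epsilon n=2\epsilon K\Delta. \tag{C.9}$$

*Step 6: Bound the probability of success.* Just before $c_k$ is disclosed, both $u^{\tau_k}$ and $\delta_k$ are determined. At that moment $c_k$ is conditionally Gaussian, and the largest eigenvalue of its covariance is $(\rho_k/(4\Delta))^2e^{\delta_k}$. The event $\mathcal E_k$ confines the component of $c_k$ along a corresponding unit eigenvector to an interval of length $2\sqrt{|A_k|}\rho_k$. Thus
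$$\mathbb P(\mathcal E_k\mid\text{earlier observations})\le4\Delta\sqrt{|A_k|}\,e^{-\delta_k/2}.$$
The event $\mathcal E_k$ is determined once $c_k$ is disclosed. Successive conditioning, the AM–GM inequality and (C.1) give
$$\mathbb E\prod_{k<K}\mathbf 1_{\mathcal E_k}e^{\delta_k/2}\le\prod_{k<K}4\Delta\sqrt{|A_k|}\le(4\Delta\sqrt U)^K .$$
By (C.9), it follows that $\mathbb P(\bigcap_k\mathcal E_k)\le(4\Delta\sqrt Ue^{-\epsilon\Delta})^K$. Summing over the patterns counted in (C.4), and using (C.2),
$$\mathbb P(\text{success})\le\big(4e\Delta^4e^{-\epsilon\Delta/4}\big)^K\le(2e)^{-K}\le\tfrac12\mathbb P(\mathcal V).$$
Given $\mathcal V$, the output therefore misses $\mathcal B_{K-1}$ with probability at least $\frac12$. The theorem follows from (C.3). ∎

## Appendix D: Technical Lemma

**Lemma D.1.** *Let $B=\operatorname{diag}(b_1,\dots,b_M)$ with all $b_i>0$. For $\Sigma\succeq0$ define*
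$$X(s)=e^{-sB/2}\,\Sigma\, e^{-sB/2},\qquad Q(s)=I-(I+X(s))^{-1},\qquad\Phi(\Sigma)=\int_0^1\operatorname{tr}Q(s)\,ds\in[0,M].$$

*(a) If $\Sigma\succeq\Sigma'\succeq0$, then $0\le\Phi(\Sigma)-\Phi(\Sigma')\le\operatorname{rank}(\Sigma-\Sigma')$.*

*(b) If $\Sigma\succeq\epsilon^{-1}I$ and $\Sigma_{ii}\le\epsilon e^{b_i}$ for all $i$, then*
$$\frac d{dy}\Phi(e^y\Sigma)\Big|_{y=0}\ge(1-2\epsilon)\sum_{i=1}^M\frac1{b_i}.$$

*Proof.* (a) Let $X'$ and $Q'$ correspond to $\Sigma'$. The matrix
$$Q-Q'=(I+X')^{-1}-(I+X)^{-1}=(I+X')^{-1}(X-X')(I+X)^{-1}$$
lies between $0$ and $I$, and it has the same rank as $\Sigma-\Sigma'$. Take traces and integrate.

(b) The derivative in question equals $\int_0^1\operatorname{tr}(Q-Q^2)\,ds$. Differentiating $Q$ in $s$ gives
$$\frac{dQ}{ds}=-\tfrac12\big((I-Q)BQ+QB(I-Q)\big).$$
Since $Q$ is symmetric and $b_j/b_i+b_i/b_j\ge2$,
$$-\frac d{ds}\sum_i\frac{Q_{ii}}{b_i}=\operatorname{tr}Q-\sum_{i,j}\frac{b_j}{b_i}Q_{ij}^2\le\operatorname{tr}(Q-Q^2).$$
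The hypotheses give $Q_{ii}(0)\ge1-\epsilon$ and $Q_{ii}(1)\le X_{ii}(1)\le\epsilon$. Integrating over $s\in[0,1]$ completes the proof. ∎
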